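# Two Expert Functions Separate Independent Scoring from D-Optimal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture-of-Experts (MoE) layer can be pruned by ranking its experts one at a time or by maximizing a log-determinant over subsets. Kim et al. (2026) proved that the first rule can leave a constant reconstruction error on layers where the second leaves none. We give a simpler proof, in which one expert equals the teacher and all the others are copies of one function orthogonal to it. The determinant then takes only two values, and comparing them comes down to $2(K-1)\ge K$. The proof covers every budget $K\ge2$ and every pool size $E>K$, and it raises the error of ranking from below $1/2$ to $1$, the largest possible value.

## 1. Introduction

Converting an MoE layer into a dense one requires choosing $K$ of its $E$ experts. Kim et al. (2026) compare two ways to choose: ranking by activation-weighted conditional probability (ACP), and maximizing the regularized log-determinant of an ACP-weighted Gram matrix. Their main theoretical result, Theorem 3.1, separates the two. For a suitable family of layers, calibration distributions and positive regularizers, ranking has error bounded away from zero, while a log-determinant maximizer reconstructs the layer exactly.

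Their proof spreads the teacher over $K$ orthogonal functions, so exact reconstruction needs all of them. It therefore determines the whole maximizing subset. It sorts subsets into $K$ classes, computes a spectrum and a determinant for each class, and shows by a ratio argument that these determinants decrease.

We place the entire teacher in one expert. The only question left is whether that expert is selected, and one comparison answers it (Table 1).

**Table 1.** The two proofs. Both use scalar experts, deterministic top-1 routing, a uniform calibration distribution and the constant teacher $1$.

| | Kim et al. (2026) | This work |
|---|---|---|
| Pool size | $E=2K-1$ | any $E>K$ |
| Distinct expert functions | $K$ | $2$ |
| Determinant values | $K$ | $2$ |
| Comparison | ratios of consecutive values | $2(K-1)\ge K$ |
| Regularizer | $(2K-1)^{-3/2}$ | $1$ |
| Error of ranking | $(K-1)/(2K-1)$ | $1$ |
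| Error of every maximizer | $0$ | $0$ |

This note makes three contributions:

1. **A simpler proof at full strength.** The complete argument is Appendix A.1. It needs two moments of a two-valued function and the eigenvalue of a constant matrix.
2. **The rule used in practice.** The same example works for the default regularizer and for greedy selection.
3. **A short treatment of the original layer.** One exchange of experts replaces the spectral calculation for the example of Kim et al.

The last two items are supplements, and the first does not depend on them.

## 2. Related work

**The redundancy theorem.** The closest work is Appendix E.1 of Kim et al. (2026), which contains the only earlier proof we know. From it we take the model, the use of identical high-scoring experts, the deterministic router with a constant teacher, and the evaluation of a constant kernel block through its single nonzero eigenvalue. Our change is to replace their $K-1$ specialists by the teacher itself and to make the copies orthogonal to it.

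**MoE expert pruning.** ACP is a variant of the REAP score (Lasby et al., 2025). Other methods account for interactions between experts through second-order terms (Tseng et al., 2026; Lin et al., 2026) or a joint reconstruction objective (Markovic-Voronov et al., 2026). For a fixed input, Su and Liu (2026) give a coherence condition under which independent ranking does recover the best subset. We propose no new selection rule.

**Subset selection.** It is well known in feature selection that ranking variables individually can return a redundant set (Guyon and Elisseeff, 2003). The preference of Gram determinants for dissimilar items underlies determinantal point processes (Kulesza and Taskar, 2012). Both proofs in Table 1 rest on these two ideas.

## 3. Method

### 3.1. Layers and reconstruction error

We work in the model of Kim et al. (2026, Appendix E.1). Experts are real functions $f_e$ on a finite set of tokens, and $\mathbb E$ denotes the mean under the calibration distribution. A deterministic top-1 router sends token $x$ to expert $r(x)$, so the routing probabilities are $p^{(e)}(x)=\mathbf 1\{e=r(x)\}$. The teacher and the reconstruction error of a subset $S$ are

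$$
F_{\mathrm{MoE}}(x)=f_{r(x)}(x),
\qquad
\mathcal L(S)=\min_{a\in\mathbb R^S}\ \mathbb E\Big[\Big(\sum_{e\in S}a_ef_e-F_{\mathrm{MoE}}\Big)^2\Big].
$$

### 3.2. Scoring

**Independent ranking.** Let $\mathrm{CP}_e$ be the mean of $p^{(e)}$ over the tokens routed to $e$. Under deterministic routing, it equals $1$ for every expert that receives a token. Ranking keeps $K$ experts with the largest ACP scores

$$
I_e=\mathrm{CP}_e\sqrt{\mathbb E[f_e^2]}.
$$

**D-optimal selection.** For a regularizer $\lambda>0$, define

$$
\mathcal K_{ij}=\sqrt{I_iI_j}\;\mathbb E[f_if_j],
\qquad
D(S)=\det(\mathcal K_S+\lambda\mathbf I),
$$

where $\mathcal K_S$ is the principal submatrix on $S$ and $D(\emptyset)=1$. D-optimal selection maximizes $\log D(S)$, or equivalently $D(S)$, over $|S|=K$. The implementation of Kim et al. uses the default regularizer $\lambda_{\mathrm{def}}=\operatorname{tr}(\mathcal K)/(KE)$. It builds $S$ greedily from the empty set, adding at each of $K$ steps an expert that makes $D$ largest.

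### 3.3. Theoretical properties

The main result comes first, followed by the two supplements. All three are proved in Appendix A.

**Theorem 3.1 (Ranking can lose the whole teacher).** *For all integers $E>K\ge2$, there is a top-1 MoE layer with $E$ experts, a uniform calibration distribution and teacher $F_{\mathrm{MoE}}\equiv1$ such that, with $\lambda=1$:*

1. *every top-$K$ set by ACP has $\mathcal L(S)=1$;*
2. *every size-$K$ maximizer of $\log D$ has $\mathcal L(S)=0$.*

This implies Theorem 3.1 of Kim et al., for every budget and pool size that their proof covers. The constant $1$ is optimal, because zero coefficients give $\mathcal L(S)\le\mathbb E[F_{\mathrm{MoE}}^2]=1$ for every $S$.

**Proposition 3.2 (Default regularizer and greedy selection).** *Let $\alpha=2\sqrt2$. For the layer constructed for Theorem 3.1, conclusion 2 holds with regularizer $\lambda>0$ if and only if*

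$$
(\alpha-1)\lambda<(K-1)\alpha. \tag{1}
$$

*Under (1), every run of greedy selection also has zero error. The default $\lambda_{\mathrm{def}}$ satisfies (1).*

The separation therefore needs neither a tuned regularizer nor exact maximization. The original layer does depend on its choice of regularizer (Remark A.1).

**Proposition 3.3 (Exchanging a copy).** *Let $\mathcal K$ be positive semidefinite and $\lambda>0$. Suppose that distinct experts $i,j\in S$ have identical kernel rows, and that $e\notin S$ satisfies $\mathcal K_{ee}\ge\lambda$ and $\mathcal K_{es}=0$ for all $s\in S$. Then replacing $j$ by $e$ strictly increases $D$.*

This identifies the maximizers for the original layer, where all $K$ selected experts are needed for reconstruction.

## 4. Conclusion

Two orthogonal expert functions suffice to separate ACP ranking from D-optimal selection. Ranking fills every slot with copies of the function of larger norm. The log-determinant gives one slot to the other function, which is the teacher.

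## 5. Limitations

Like the original theorem, ours is an existence statement about constructed layers and makes no claim about trained models. A large determinant does not guarantee a good reconstruction in general; see Cortinovis and Kressner (2019) for an example in column selection. The other results of Kim et al., including their greedy approximation ratio and incoherence bound, are logically independent of the redundancy theorem and are not treated here.

## Appendix A. Proofs

### A.1. The two-function layer (Proof of Theorem 3.1)

*Proof.* Number the experts $0,\dots,E-1$ and take $3(E-1)$ equally likely tokens. Route one third of the tokens to expert $0$, and two tokens to each other expert. Let $g$ equal $-2$ on the tokens of expert $0$ and $1$ elsewhere, so that $\mathbb E[g]=0$ and $\mathbb E[g^2]=2$. Set

$$
f_0=1,\qquad f_1=\dots=f_{E-1}=g.
$$

Every expert outputs $1$ on its own tokens, so $F_{\mathrm{MoE}}=1=f_0$.

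**Ranking keeps only copies.** Expert $0$ has score $1$ and all others have score $\sqrt2$. A top-$K$ set thus consists of copies of $g$, and its error is

$$
\min_c\ \mathbb E[(cg-1)^2]=\min_c\,(2c^2+1)=1.
$$

**The log-determinant keeps the teacher.** For $i,j\ge1$, the kernel entries are $\mathcal K_{00}=1$, $\mathcal K_{0i}=0$ and $\mathcal K_{ij}=\alpha:=2\sqrt2$. An $m\times m$ matrix with all entries $\alpha$ has rank one and nonzero eigenvalue $m\alpha$. Hence, for $\lambda=1$ and $|S|=K$,

$$
D(S)=
\begin{cases}
1+K\alpha, & 0\notin S,\\[2pt]
2\,\bigl(1+(K-1)\alpha\bigr), & 0\in S.
\end{cases}
$$

The second value is strictly larger, since $2(K-1)\ge K$. Every maximizer therefore contains $f_0=F_{\mathrm{MoE}}$ and has zero error. ∎

### A.2. Other regularizers and greedy selection (Proof of Proposition 3.2)

*Proof.* For general $\lambda$, the two determinants above become

$$
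\lambda^{K-1}(\lambda+K\alpha)
\qquad\text{and}\qquad
(\lambda+1)\,\lambda^{K-2}\bigl(\lambda+(K-1)\alpha\bigr).
$$

The second minus the first is $\lambda^{K-2}\bigl((K-1)\alpha-(\alpha-1)\lambda\bigr)$. So every maximizer contains expert $0$ exactly when (1) holds. Sets containing expert $0$ have error $0$ and all others have error $1$, which proves the equivalence.

If greedy selection has not taken expert $0$ in its first $K-1$ steps, its last step compares these same two determinants. Under (1), it then takes expert $0$.

Finally, each diagonal entry of $\mathcal K$ is at most $\alpha$, so $0<\lambda_{\mathrm{def}}\le\alpha/K\le\alpha/2$. Since $\alpha-1<2$, we get $(\alpha-1)\lambda_{\mathrm{def}}<\alpha\le(K-1)\alpha$. ∎

### A.3. The exchange argument (Proof of Proposition 3.3)

*Proof.* Put $T=S\setminus\{j\}$. In $\mathcal K_S+\lambda\mathbf I$, subtract row $i$ from row $j$, and then column $i$ from column $j$. The determinant and the block on $T$ are unchanged. Row $j$ and column $j$ now have $2\lambda$ in position $j$, $-\lambda$ in position $i$, and zeros elsewhere. Expanding along them, and using that $D$ is always positive, gives

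$$
D(S)=2\lambda D(T)-\lambda^2D(T\setminus\{i\})
<(\mathcal K_{ee}+\lambda)\,D(T)=D(T\cup\{e\}).\qquad ∎
$$

**Application to the original layer.** Kim et al. use $2K-1$ equally likely tokens. Their first $K$ experts all equal the indicator of one set of $K$ tokens, and their $K-1$ specialists are the indicators of the remaining single tokens. Each expert receives one token on which it equals $1$, so the teacher is $1$. Each specialist is orthogonal to every other expert and has kernel diagonal $\beta=(2K-1)^{-3/2}$.

Let $0<\lambda\le\beta$, which includes their choice $\lambda=\beta$. A size-$K$ set that omits a specialist contains at least two copies, so by Proposition 3.3 it is not a maximizer. Every maximizer thus consists of one copy and all the specialists, and these functions sum to the teacher.

**Remark A.1 (The original layer at the default regularizer).** Take $K=4$ in that layer. The copy block has entries $8\beta$, and $\lambda=\lambda_{\mathrm{def}}=35\beta/28=5\beta/4$. Starting from one copy and three specialists, replacing a specialist by a second copy multiplies $D$ by

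$$
\frac{\lambda(\lambda+16\beta)}{(\lambda+\beta)(\lambda+8\beta)}=\frac{345}{333}>1.
$$

Every maximizer then omits a specialist and has error at least $1/7$. This is consistent with the theorem of Kim et al., which is free to choose its regularizer.
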